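\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
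\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\Sch}{Sch}

\title{The Exact Size of the Converging Sets of Spurious Critical Points\\ on the Low-rank Matrix Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the manifold of rank-$r$ positive semi-definite matrices, the Riemannian gradient flow of the least squares loss can converge to rank-deficient spurious critical points. Hou, Li and Zhang showed that those of rank $r-1$ are avoided almost surely, and conjectured the same for lower ranks. We determine the size of the exceptional set for every rank. The initial points attracted to a given family of critical points form an embedded analytic submanifold, and we compute its codimension. This implies the conjecture. We also prove that a random trajectory comes within distance $\delta$ of a spurious point with probability $e^{-c/\delta}$, up to powers of $\delta$, and we find $c$ exactly. The ground truth may have any rank and repeated eigenvalues. Both results have counterparts for Riemannian gradient descent with a square-root retraction and any constant step size in $(0,1)$.
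\end{abstract}

{\footnotesize\noindent\textbf{AMS subject classifications.} 37D10, 65K10, 90C26, 15A23}

\section{Introduction}

Many tasks in signal processing, statistics and machine learning ask for a positive semi-definite (PSD) matrix of prescribed rank $r$. A common approach is to run a gradient method on the manifold $\M_r$ of such matrices. The model problem is the least squares loss $f(Z)=\frac12\|Z-X\|_F^2$, where $X$ is a PSD ground truth.

The manifold $\M_r$ is not closed, and a trajectory may tend to its boundary. The limit then retains only $s<r$ eigencomponents of $X$ and is called a \emph{spurious critical point}. The Riemannian Hessian is unbounded near such a point, so the usual saddle avoidance theorems do not apply. Hou, Li and Zhang \cite{HLZ} multiplied the vector field by the smallest positive eigenvalue of $Z$. For $X$ of rank $r$ with distinct eigenvalues, they deduced that the gradient flow converges to a spurious point of rank $r-1$ with probability zero \cite[Theorem 3.1]{HLZ}. Their rescaling breaks down when two eigenvalues vanish together, and they left the ranks $s\le r-2$ as a conjecture.

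Even for $s=r-1$, a statement of probability zero leaves two questions open. How large is the exceptional set? And, since a computation cannot tell a tiny eigenvalue from zero, how likely is a trajectory to pass \emph{close} to a spurious point? We answer both questions for all ranks. For real matrices, under the assumptions of \cite{HLZ}, the answers for a spurious point $Z_\#$ of rank $s$ are as follows.
\begin{enumerate}[label=(\arabic*)]
\item The point $Z_\#$ is the limit of some trajectory if and only if $n\ge 2r-s$, where $n$ is the matrix size. Its converging set is then an embedded analytic submanifold of codimension exactly $(r-s)^2+\nu$. Here $\nu$ counts the pairs formed by a retained eigenvalue of $X$ and a larger missing one (Theorem \ref{thm:dim}).
\item In that case, for initial points spread over a compact part of $\M_r$, the probability of ever coming within spectral distance $\delta$ of $Z_\#$ is
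\[
\exp\Big(-\frac{(r-s)\tr(X-Z_\#)}{\delta}+O\big(\log\tfrac1\delta\big)\Big)
\]
(Theorem \ref{thm:prob}). Near a nondegenerate saddle of a smooth function, the corresponding local probability is only a power of $\delta$.
\item For gradient descent with a square-root retraction and a constant step size, (1) is unchanged. In (2), the exponent becomes an explicit multiple of $\log^2(1/\delta)$ (Theorem \ref{thm:GD}).
\end{enumerate}

The proofs use the parameterization $Z=(VV^*)^{1/2}$. It turns the flow into $\dot V=XU-V$, where $U$ is the polar factor of $V$. The component of $V$ in $\ker X$ then decays exactly like $e^{-t}$. This forces all vanishing eigenvalues onto the single scale $e^{-t}$, so that one blow-up resolves the singularity for every $s$. The probabilities come from two-sided estimates of the volume expansion of this flow.

\begin{example}
Take $n=3$, $r=2$ and $X=\diag(2,1,0)$ over $\R$, as in \cite[Example 1.1]{HLZ}. Then $\M_2$ has dimension $5$, and there are three spurious points. The converging set of $\diag(2,0,0)$ is an analytic hypersurface, that of $\diag(0,1,0)$ has dimension $3$, and that of $0$ is empty. Up to powers of $\delta$, the first two points are approached within distance $\delta$ with probabilities $e^{-1/\delta}$ and $e^{-2/\delta}$. For $X=\diag(2,1,0,0)$, the point $0$ also occurs as a limit, and its converging set has codimension $4$.
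\end{example}

\subsection{Related work}

\noindent\textbf{Loss of rank in Riemannian optimization.}
The closest work is \cite{HLZ}. An earlier paper of the same authors \cite{HLZ20} proves fast convergence with high probability, under additional assumptions on the whole trajectory. Vandereycken \cite{Va} keeps the iterates away from the boundary by penalizing the pseudo-inverse $Z^\dagger$. Levin, Kileel and Boumal \cite{LKB} study non-stationary limits of deficient rank for general costs, under the name \emph{apocalypse}. Modified algorithms that exclude such limits are given in \cite{LKB,OGA}. Our results for the flow concern the unmodified dynamics.

\medskip
\noindent\textbf{Other matrix flows.}
Feppon and Lermusiaux \cite{FL} state convergence to the truncated SVD from almost every initial point for the rectangular analogue of our flow. Driessel \cite{Dr} does so for a different, polynomial vector field. For the Burer--Monteiro flow, Mohammadi et al.\ \cite{Moh} characterize the good initial points by a rank condition. For the Riccati flow on a Grassmannian, the stable manifolds are described by Schubert cells \cite{Sh}, and our codimensions agree with that classical count. Those two flows are smooth and explicitly solvable. We know of no earlier result on the dimension of the converging sets, or on sharp probabilities of approach, for the singular flow studied here.

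\medskip
\noindent\textbf{Stable manifolds and volume arguments.}
Lee et al.\ \cite{Lee} derive the avoidance of strict saddles from the center-stable manifold theorem. Recent extensions treat degenerate saddles by blow-up \cite{AHW} and allow non-autonomous iterations \cite{MB}. Invariant manifolds of singular equations near a manifold of equilibria are studied by Bianchini and Spinolo \cite{BS}. We need an analytic statement of this kind in both continuous and discrete time, and we prove it by the classical Perron--Irwin fixed point method \cite{Ir}. The use of volume expansion to prove convergence from almost every point is familiar from Rantzer \cite{Ra}. Our convergence proof is a \L{}ojasiewicz argument; see \cite{SU} for such arguments in low-rank optimization.

\medskip
\noindent\textbf{Matrix decompositions.}
Like \cite{HLZ}, we start from the dynamical low-rank equations of Koch and Lubich \cite{KL} for $Z=USU^*$. Our variable $V=US$ is the matrix $K$ of the projector-splitting integrator \cite{LO}. What we exploit is that in the PSD case $U$ is the polar factor of $V$, so that the equation for $V$ closes. Our discrete iteration is a damped form of the power method with polar normalization; cf.\ \cite{JNRS}.

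\subsection{Organization of this paper}
Section \ref{sec:pre} fixes the setting and the tools. Section \ref{sec:main} states and proves the two theorems on the gradient flow. Section \ref{sec:GD} treats gradient descent, and Section \ref{sec:disc} lists what remains open. The appendix proves the stable manifold lemma.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notations.}
The field $\F$ is $\R$ or $\mathbb C$, and $\beta=1$ or $2$ accordingly. Dimension and analyticity are always meant over $\R$, and ``unitary'' means orthogonal when $\F=\R$. We write $\langle A,B\rangle=\operatorname{Re}\tr(A^*B)$, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_j$ for the $j$-th largest singular value. The symbol $\nabla$ denotes a Euclidean derivative, and $\Tr$ is the trace of a real-linear operator on $\F^{n\times r}$. Positive constants $c,C$ may change from line to line. We freely use the eigenvalue inequalities of Weyl and Ky Fan and the operator monotonicity of the square root \cite{Bh}.

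\subsection{Manifold setting}
Let $1\le r<n$, and let $\M_r$ be the manifold of PSD matrices of rank $r$ in $\F^{n\times n}$, with the Frobenius metric. The ground truth $X$ is PSD of any rank $q\ge1$. Its positive eigenvalues are $d_1\ge\dots\ge d_q$, and $Q_0$ is the orthogonal projector onto $\ker X$.

For $Z\in\M_r$, let $P$ be the orthogonal projector onto the range of $Z$, and let $P^\perp=I-P$. The projection onto the tangent space is $P_{T_Z}(Y)=Y-P^\perp YP^\perp$. The gradient flow of $f(Z)=\frac12\|Z-X\|^2$ is
\begin{equation}\label{eq:flow}
\dot Z=-P_{T_Z}(Z-X)=XP+PXP^\perp-Z .
\end{equation}

\subsection{Spurious critical points}

\begin{definition}
For $J\subset\{1,\dots,q\}$ with $s=|J|\le r$, let
\[
\cC_J=\Big\{\sum_{i\in J}d_iu_iu_i^*:\ u_1,\dots,u_q\text{ orthonormal},\ Xu_i=d_iu_i\Big\},
\]
and let $\cC$ be the union of these sets. For $s<\min(r,q)$, the points of $\cS_s=\bigcup_{|J|=s}\cC_J$ are the \emph{spurious critical points} of rank $s$. We call $J$ \emph{admissible} if $r-s\le n-q$, and we put
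\[
\nu(J)=\#\big\{(i,j):\ i\in J,\ j\in\{1,\dots,q\}\setminus J,\ d_j>d_i\big\}.
\]
The \emph{converging set} $\cW_J$ consists of all $Z_0\in\M_r$ whose trajectory converges to a point of $\cC_J$.
\end{definition}

Each $\cC_J$ is an orbit of the group of unitary matrices commuting with $X$. Hence it is a compact analytic manifold on which $f$ is constant, and two such sets are equal or disjoint. If the $d_i$ are distinct, each $\cC_J$ is a single point. For $q=r$, the sets $\cS_s$ are those of \cite{HLZ}.

\subsection{The polar factor}
Let $\cV$ be the open set of matrices of rank $r$ in $\F^{n\times r}$. For $V\in\cV$ we write
\[
S=(V^*V)^{1/2},\qquad U=U(V)=VS^{-1},\qquad P=UU^*,\qquad Z=\pi(V)=(VV^*)^{1/2}=USU^* .
\]
Subscripts and primes on $V$ carry over to $S,U,P,Z$. We also use $U(\cdot)$ for matrices of other sizes with full column rank, and $\pi$ for $n\times r$ matrices of lower rank.

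\begin{lemma}\label{lem:polar}\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item The map $\pi$ is $\sqrt2$-Lipschitz on $\F^{n\times r}$. Its restriction $\cV\to\M_r$ is a proper, surjective, analytic submersion.
\item $\langle V-V',U-U'\rangle\ge0$ for all $V,V'\in\cV$.
\item The derivative $\cH_V=\nabla U(V)$ is given by
\begin{equation}\label{eq:H}
\cH_V[\Delta]=\cH^0_V[\Delta]+U\Omega,\qquad \cH^0_V[\Delta]=P^\perp\Delta S^{-1},\qquad S\Omega+\Omega S=U^*\Delta-\Delta^*U .
\end{equation}
It is self-adjoint, and $0\preceq\cH^0_V\preceq\cH_V\preceq\sigma_r(V)^{-1}I$. On bounded subsets of $\cV$, $\|\nabla\cH_V\|\le C\sigma_r(V)^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The Lipschitz bound is the Araki--Yamagami inequality $\|(A^*A)^{1/2}-(B^*B)^{1/2}\|\le\sqrt2\|A-B\|$ \cite{AY}. The map $V\mapsto(U,S)$ is an analytic diffeomorphism, and $(U,S)\mapsto USU^*$ is a submersion onto $\M_r$. Properness holds because $V$ and $Z$ have the same positive singular values.

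(2) Add the inequality $\langle V,U\rangle=\tr S\ge\langle V,U'\rangle$ to the one with $V$ and $V'$ exchanged.

(3) Differentiating $V=US$ gives $\Delta=\dot US+U\dot S$, where $\dot S$ is Hermitian and $\Omega=U^*\dot U$ is skew-Hermitian. Applying $P^\perp$ and $U^*$ yields \eqref{eq:H}. If $\Omega'$ corresponds to $\Delta'$, then $\langle\Delta',U\Omega\rangle=\frac12\langle S\Omega'+\Omega'S,\Omega\rangle$, which is a symmetric PSD form. Moreover $\|\Omega\|\le\|U^*\Delta\|/\sigma_r(V)$. This gives the operator inequalities. On bounded sets, $U$ and $S=U^*V$ therefore have derivatives of size $O(\sigma_r^{-1})$. So $S^{-1}$ and the inverse of $\Omega\mapsto S\Omega+\Omega S$ have derivatives of size $O(\sigma_r^{-3})$, which gives the last bound.
\end{proof}

\subsection{A singular stable manifold lemma}
The next lemma covers two kinds of time. In \emph{continuous time}, $t\in[0,\infty)$, $\partial=\rd/\rd t$ and $\rho_t=e^{-t}$. In \emph{discrete time}, $t\in\{0,1,\dots\}$, $\partial z_t=(z_{t+1}-z_t)/\alpha$ and $\rho_t=(1-\alpha)^t$, for a fixed $\alpha\in(0,1)$. Consider
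\begin{equation}\label{eq:sing}
\partial y_t=g(y_t,x_t,B,\eps_t),\qquad \eps_t\,\partial x_t=h(y_t,x_t,B,\eps_t),\qquad \eps_t=\eps_0\rho_t ,
\end{equation}
where $y,x,B$ lie in finite-dimensional real spaces and $B$ is constant in time.

\begin{lemma}\label{lem:stable}
Let $g,h$ be analytic near $p_\#=(y_\#,0,B_\#,0)$, and let $\cE$ be an embedded analytic submanifold of the $y$-space through $y_\#$. Assume the following.
\begin{enumerate}[label=(H\arabic*)]
\item $g$ and $h$ vanish at all points $(y,0,B,0)$ near $p_\#$ with $y\in\cE$.
\item $\nabla_{(y,x)}(g,h)=\diag(\Lambda_y,\Lambda_x)$ at $p_\#$, and both blocks are diagonalizable over $\R$. The eigenvalues of $\Lambda_x$ are positive, those of $\Lambda_y$ are at least $-1$, and $\ker\Lambda_y=T_{y_\#}\cE$.
\end{enumerate}
Let $n_+$ be the number of positive eigenvalues of $\diag(\Lambda_y,\Lambda_x)$, with multiplicity. Then for every sufficiently small $\gamma>0$ there is $\kappa>0$ with the following property. For each $\eps_0\in(0,\kappa)$, there is an embedded analytic submanifold $\cN$ of codimension $n_+$ in the $(y,x,B)$-space such that:
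\begin{enumerate}[label=(\roman*)]
\item Every solution starting on $\cN$ is global and satisfies $(y_t,x_t)\to(y_\infty,0)$ with $y_\infty\in\cE$. The resulting map $\cN\to\cE$ is an analytic submersion.
\item A solution starts on $\cN$ whenever $|B-B_\#|<\kappa$ and there is $y_\infty\in\cE$ with $|y_\infty-y_\#|<\kappa$ and $|y_t-y_\infty|+|x_t|\le\kappa\rho_t^\gamma$ for all $t$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{sec:app}. The essential point is that $\kappa$ does not depend on $\eps_0$.

\section{Main result}\label{sec:main}

\begin{theorem}[Converging sets: gradient flow]\label{thm:dim}
For every $Z_0\in\M_r$, the solution of \eqref{eq:flow} stays in $\M_r$ for all $t\ge0$ and converges exponentially fast to a point of $\cC$. The set $\cW_J$ is nonempty if and only if $J$ is admissible. In that case $\cW_J$ is an embedded analytic submanifold of $\M_r$ with
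\begin{equation}\label{eq:codim}
\operatorname{codim}\cW_J=\beta\big[(r-s)(q-s)+\nu(J)\big],\qquad s=|J|,
\end{equation}
and the limit map $\cW_J\to\cC_J$ is an analytic submersion.
\end{theorem}

\begin{corollary}\label{cor:as}
Let $s<\min(r,q)$. The set of initial points with limit in $\cS_s$ is empty if $r-s>n-q$. Otherwise its Hausdorff dimension is exactly $\dim\M_r-\beta(r-s)(q-s)$. The initial points whose limit minimizes $f$ over $\overline{\M_r}$ form an open set of full measure. In particular, if $q=r$ and $Z_0$ has a density, then $Z_t\to X$ almost surely.
\end{corollary}

\begin{proof}
There are finitely many $J$, and $\nu(\{1,\dots,s\})=0$. The codimension \eqref{eq:codim} vanishes exactly when $s=\min(r,q)$ and $\nu(J)=0$, that is, when $\cC_J$ consists of minimizers.
\end{proof}

For the second theorem, fix $0<a<b$ with $b\ge d_1$, and let
\[
\cK=\{Z\in\M_r:\ a\le\sigma_r(Z),\ \sigma_1(Z)\le b\}.
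\]
We say that a random $Z_0$ is \emph{spread over $\cK$} if its density with respect to the Riemannian volume vanishes outside $\cK$ and lies between two positive constants on $\cK$.

\begin{theorem}[Probability of approach: gradient flow]\label{thm:prob}
Let $Z_0$ be spread over $\cK$. Let $s<\min(r,q)$ satisfy $r-s\le n-q$, and let $Z_\#\in\cS_s$. As $\delta\to0$ with all other data fixed,
\begin{align}
\log\Prob\big(\exists\,t\ge0:\ \|Z_t-Z_\#\|_2\le\delta\big)&=-\frac{\beta(r-s)\tr(X-Z_\#)}{\delta}+O\big(\log\tfrac1\delta\big),\label{eq:p1}\\
\log\Prob\big(\exists\,t\ge0:\ \sigma_{s+1}(Z_t)\le\delta\big)&=-\frac{\beta(r-s)(d_{s+1}+\dots+d_q)}{\delta}+O\big(\log\tfrac1\delta\big).\label{eq:p2}
\end{align}
\end{theorem}

\begin{remark}
By enlarging $\cK$, the upper bounds hold for every bounded density with compact support in $\M_r$. Some restriction near the boundary is necessary, since otherwise the events can occur at $t=0$ with polynomial probability. For $q=r$ and $s=r-1$, formula \eqref{eq:p2} says that $\sup_t\|Z_t^\dagger\|_2$ has an exponential tail with rate exactly $\beta d_r$. So the flow controls the pseudo-inverse without the penalty of \cite{Va}.
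\end{remark}

Throughout the proofs we write $\ell=r-s$ and $m=q-s$.

\subsection{Parameterization of the flow}
On $\cV$, consider the analytic equation
\begin{equation}\label{eq:lift}
\dot V=F(V):=XU(V)-V .
\end{equation}

\begin{lemma}[Lifted flow]\label{lem:lift}
Solutions of \eqref{eq:lift} exist in $\cV$ for all $t\ge0$, and $Z_t=\pi(V_t)$ solves \eqref{eq:flow}. The function $\tr(XP_t)$ is nondecreasing, and $\|V_t\|_2\le\max(\|V_0\|_2,d_1)$. For $0\le t\le T$,
\begin{align}
Q_0V_t&=e^{-t}Q_0V_0,\label{eq:cons}\\
S_T&=e^{t-T}S_t+\int_t^Te^{u-T}U_u^*XU_u\,\rd u\ \succeq\ e^{t-T}S_t .\label{eq:S}
\end{align}
\end{lemma}

\begin{proof}
Since $U^*F=U^*XU-S$ is Hermitian, we have $\Omega=0$ in \eqref{eq:H} for $\Delta=F$. Therefore
\[
\dot U=P^\perp XUS^{-1},\qquad \dot S=U^*XU-S .
\]
Differentiating $Z=VU^*$ now gives \eqref{eq:flow}, and integrating the equation for $S$ gives \eqref{eq:S}. Hence $e^{-t}S_0\preceq S_t\preceq\max(\|V_0\|_2,d_1)I$, which proves global existence. Equation \eqref{eq:cons} follows from $Q_0X=0$. Finally, $\frac{\rd}{\rd t}\tr(XP)=2\tr(U^*XP^\perp XUS^{-1})\ge0$.
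\end{proof}

Let $\varphi_t$ be the time-$t$ map of \eqref{eq:lift}. It is an analytic diffeomorphism from $\cV$ onto an open subset of $\cV$. We put $\widetilde\cW_J=\pi^{-1}(\cW_J)$.

We will use one explicit family of solutions. Let $J$ be admissible and $Z_\#=\sum_{i\in J}d_iu_iu_i^*$. Let the columns of $U_\#$ be the $u_i$ with $i\in J$, followed by $\ell$ orthonormal vectors in $\ker X$. Put $D_1=\diag(d_i:i\in J)$. Then for every $\tau>0$,
\begin{equation}\label{eq:ref}
\bar V_t=U_\#\bar S_t,\qquad \bar S_t=e^{-t}\tau I+(1-e^{-t})\diag(D_1,0)
\end{equation}
solves \eqref{eq:lift}, and $\bar Z_t\to Z_\#$.

\subsection{Convergence of the trajectories}

\begin{lemma}[Gradient inequality]\label{lem:loj}
There is $C=C(X)$ such that for every $V\in\cV$ some $Z'\in\cC$ satisfies
\[
\|Z-Z'\|\le C\|F(V)\|,\qquad |f(Z)-f(Z')|\le C\|F(V)\|^2 .
\]
\end{lemma}

\begin{proof}
Since $XP-Z=FU^*$, we have $\|XP-PX\|\le2\|F\|$ and
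\begin{equation}\label{eq:split}
f(Z)=\tfrac12\|F\|^2+\tfrac12\tr(X^2P^\perp).
\end{equation}
Let $\widehat P$ be the block diagonal part of $P$ with respect to the eigenspaces of $X$. Then $\|P-\widehat P\|\le C\|XP-PX\|$. Choose a common orthonormal eigenbasis of $X$ and $\widehat P$. Let $P'$ project onto $r$ of these vectors, chosen with the largest eigenvalues of $\widehat P$. Then $P'$ is a nearest rank-$r$ projector to $\widehat P$, so $\|P-P'\|\le2\|P-\widehat P\|\le C\|F\|$.

The projector $P'$ commutes with $X$. Hence $Z'=XP'$ lies in $\cC$, and it satisfies the first inequality. Also $f(Z')=\frac12\tr(X^2P'^\perp)$. Only the diagonal blocks of $P'-P$ with respect to $P'$ contribute to $\tr(X^2(P'-P))$. These blocks are $P'(P-P')^2P'$ and $-P'^\perp(P-P')^2P'^\perp$. So the second inequality follows from \eqref{eq:split}.
\end{proof}

\begin{lemma}[Uniform convergence]\label{lem:conv}
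Every solution of \eqref{eq:lift} has a limit $V_\infty$, and $Z_\infty=\pi(V_\infty)\in\cC$. For each $V_0\in\widetilde\cW_J$ there are a neighborhood $\mathcal O$ of $V_0$ and $C,\gamma>0$ such that
\begin{equation}\label{eq:unif}
\|V'_t-V'_\infty\|+\|XP'_t-Z'_\infty\|\le Ce^{-\gamma t}\qquad\text{for all }V_0'\in\mathcal O\cap\widetilde\cW_J\text{ and }t\ge0 .
\end{equation}
In particular, $V_\infty$ depends continuously on $V_0\in\widetilde\cW_J$.
\end{lemma}

\begin{proof}
We have $\frac{\rd}{\rd t}f(Z_t)=-\|\dot Z\|^2\le-\|\dot ZU\|^2=-\|F\|^2$. So $F(V_t)\to0$ along a sequence of times tending to infinity. By Lemma \ref{lem:loj}, $f_\infty=\lim f(Z_t)$ belongs to the finite set $f(\cC)$.

Put $E(t)=f(Z_t)-f_\infty$, and choose $t_0$ so that $E(t_0)$ is less than half the smallest gap in $f(\cC)$. For $t\ge t_0$, the element of $f(\cC)$ nearest to $f(Z_t)$ is $f_\infty$. Thus $E\le C\|F\|^2\le-C\dot E$, and $E$ decays exponentially. Since $\int_t^{t+1}\|\dot V_u\|\,\rd u\le E(t)^{1/2}$, the solution converges exponentially. Lemma \ref{lem:loj} gives $Z_\infty\in\cC$. The same $f_\infty$ and $t_0$ serve for all $V_0'\in\widetilde\cW_J$ near $V_0$. This bounds the first term in \eqref{eq:unif}.

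For the second term we drop the primes. The nondecreasing function $\tr(XP_t)$ has limit $\tr Z_\infty$, by the trace of \eqref{eq:S}. Hence $\tr(XP_t)\le\tr Z_\infty$. As $0\preceq X-Z_\infty\preceq d_1I$, it follows that
\[
\|(X-Z_\infty)P_t\|^2\le d_1\tr\big((X-Z_\infty)P_t\big)\le d_1\tr(Z_\infty P_t^\perp).
\]
Moreover $Z_\infty P_t^\perp=(Z_\infty-Z_t)P_t^\perp$ is exponentially small. So is $XP_t-Z_\infty=(X-Z_\infty)P_t-Z_\infty P_t^\perp$, with uniform constants.
\end{proof}

\subsection{Landscape around the critical points}\label{sec:blow}
Fix $Z_\#\in\cC_J$. Choose an orthonormal basis in which
\[
X=\diag(D_1,D_2,0),\qquad Z_\#=\diag(D_1,0,0),
\]
with diagonal blocks of sizes $s$, $m$ and $n-q$. Blocks of size zero are omitted. Split the columns of $V$ into groups of sizes $s$ and $\ell$, and write
\begin{equation}\label{eq:coord}
V=\begin{pmatrix}A\\ \eps B\end{pmatrix},\qquad
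A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{21}A_{11}^{-1}A_{12}+\eps x\end{pmatrix},\qquad
B=(B_1,B_2),
\end{equation}
where $A\in\F^{q\times r}$ and $x\in\F^{m\times\ell}$. Put $y=(A_{11},A_{12},A_{21})$. For fixed $\eps>0$, the variables $(y,x,B)$ are analytic coordinates wherever $A_{11}$ is invertible. Along a trajectory we take $\eps=e^{-t}$, so that $B$ is constant by \eqref{eq:cons}.

Let $y_\#=(D_1,0,0)$, and let $B_\#$ be any matrix whose block $B_{\#,2}$ has rank $\ell$. Put $p_\#=(y_\#,0,B_\#,0)$ and $\Sigma=(B_{\#,2}^*B_{\#,2})^{1/2}$. Let $V_\#$ be the matrix \eqref{eq:coord} at $p_\#$. Its only nonzero block is $A_{11}=D_1$.

\begin{lemma}[Analytic extension]\label{lem:ext}
For $(y,x,B,\eps)$ near $p_\#$ with $\eps>0$, we have $V\in\cV$. The function $U(V)$ extends analytically to a full neighborhood of $p_\#$. At $\eps=0$, the first $q$ rows of the extension equal $U^{(1)}(y)+U^{(2)}(y,x,B)$, where:
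\begin{enumerate}[label=(\arabic*)]
\item $U^{(1)}$ is the rank-$s$ partial isometry in the polar decomposition of $A$;
\item $U^{(2)}(y,0,B)=0$, and $\nabla_xU^{(2)}[\xi]=\diag(0,\xi\Sigma^{-1})$ at $p_\#$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $V^*V$ is analytic in $(y,x,B,\eps)$ and equals $\diag(D_1^2,0)$ at $p_\#$. The spectral projector of its $s$ largest eigenvalues is therefore analytic near $p_\#$. So there is an analytic unitary matrix $W=(W_1,W_2)$, equal to $I$ at $p_\#$, such that $W_1$ spans this spectral subspace. In particular, the columns of $VW_1$ are orthogonal to those of $VW_2$.

At $\eps=0$ the matrix $V$ has rank $s$, so $VW_2=0$. Hence $VW_2=\eps Y$ with $Y$ analytic, and $Y$ is orthogonal to $VW_1$. At $\eps=0$ we have $Y=(\partial_\eps V)W_2+V\partial_\eps W_2$, and $Y$ is orthogonal to the range of $V$. If $\Pi$ is the projector onto the range of $A$, this gives
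\begin{equation}\label{eq:Y}
Y\big|_{\eps=0}=\begin{pmatrix}(I-\Pi)\diag(0,x)W_2\\ BW_2\end{pmatrix}.
\end{equation}
Thus $Y^*Y=\Sigma^2$ at $p_\#$, and $Y$ has rank $\ell$ nearby. For $\eps>0$, the two blocks of $VW=(VW_1,\eps Y)$ are mutually orthogonal and have full column rank. Therefore $V\in\cV$ and
\[
U(V)=U(VW_1)W_1^*+Y(Y^*Y)^{-1/2}W_2^* .
\]
The right side is analytic near $p_\#$. Its first term gives (1), and its second term gives (2) by \eqref{eq:Y}.
\end{proof}

Let $G$ denote the first $q$ rows of $F(V)$, extended analytically by Lemma \ref{lem:ext}. The Schur complement $\Sch(A)=A_{22}-A_{21}A_{11}^{-1}A_{12}$ equals $\eps x$. Since $\dot A=G$ and $\dot\eps=-\eps$, the flow \eqref{eq:lift} takes the form \eqref{eq:sing} with
\begin{equation}\label{eq:gh}
g=(G_{11},G_{12},G_{21}),\qquad h=\nabla\Sch(A)[G]+\eps x .
\end{equation}

The set $\pi^{-1}(\cC_J)$ consists of the matrices $QV_\#W$, where $Q,W$ are unitary and $QX=XQ$. It is an orbit of a compact group, hence an embedded analytic manifold. Its elements near $V_\#$ have the form \eqref{eq:coord} with $\eps=0$, so they are determined by $y$. We let $\cE$ be the manifold of their $y$-coordinates.

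\begin{lemma}[Linearization]\label{lem:lin}
The system \eqref{eq:gh} satisfies (H1) and (H2), with $n_+=\beta[\ell m+\nu(J)]$.
\end{lemma}

\begin{proof}
At $\eps=0$ and $x=0$ we have $G=\diag(D_1,D_2)U^{(1)}-A$. This vanishes at $y_\#$, and by unitary equivariance on all of $\cE$. This proves (H1).

Let $\eta=(\eta_{11},\eta_{12},\eta_{21})$ be a variation of $y$ at $y_\#$. Let $\Gamma$ and $\Gamma'$ be skew-Hermitian with zero diagonal blocks, and with $\Gamma_{21}=\eta_{21}D_1^{-1}$ and $\Gamma'_{12}=D_1^{-1}\eta_{12}$. The rank-$s$ curve $A(\theta)=e^{\theta\Gamma}\diag(D_1+\theta\eta_{11},0)e^{\theta\Gamma'}$ realizes this variation. Its partial isometry is $e^{\theta\Gamma}\diag(U(D_1+\theta\eta_{11}),0)e^{\theta\Gamma'}$. By \eqref{eq:H}, which also holds for square matrices,
\[
\nabla U^{(1)}[\eta]=\begin{pmatrix}\Omega&D_1^{-1}\eta_{12}\\ \eta_{21}D_1^{-1}&0\end{pmatrix},
\qquad D_1\Omega+\Omega D_1=\eta_{11}-\eta_{11}^* .
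\]
Together with Lemma \ref{lem:ext}(2), this gives at $p_\#$
\[
\nabla_{(y,x)}G[\eta,\xi]=\begin{pmatrix}D_1\Omega-\eta_{11}&0\\ D_2\eta_{21}D_1^{-1}-\eta_{21}&D_2\xi\Sigma^{-1}\end{pmatrix}.
\]
At $p_\#$ we have $G=0$, and $\nabla\Sch(A)$ extracts the $(2,2)$ block. So the linearization of $(g,h)$ is block diagonal, with $\Lambda_x\xi=D_2\xi\Sigma^{-1}$. This operator is positive definite on a space of dimension $\beta\ell m$.

The operator $\Lambda_y$ acts separately on the three blocks of $\eta$.
\begin{itemize}
\item On $\eta_{11}$, it is $-1$ on Hermitian matrices, and $0$ on the complementary space $\{D_1\Omega:\Omega^*=-\Omega\}$.
\item On $\eta_{12}$, it is $0$.
\item On the entry of $\eta_{21}$ indexed by $j\notin J$ and $i\in J$, it is multiplication by $d_j/d_i-1$.
\end{itemize}
Hence $\Lambda_y$ is diagonalizable with eigenvalues at least $-1$, and $\beta\nu(J)$ of them are positive. Its kernel consists of the triples $(D_1\Omega,\eta_{12},\eta_{21})$ with $\Omega^*=-\Omega$ and $D_2\eta_{21}=\eta_{21}D_1$. These are exactly the $y$-components of the matrices $\Gamma V_\#+V_\#\Gamma'$, where now $\Gamma,\Gamma'$ are any skew-Hermitian matrices with $\Gamma X=X\Gamma$. Thus $\ker\Lambda_y=T_{y_\#}\cE$.
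\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}\label{sec:proofdim}
Existence and convergence follow from Lemmas \ref{lem:lift} and \ref{lem:conv}. If $J$ is admissible, then $\cW_J\ne\emptyset$ by \eqref{eq:ref}. Now let $J$ be arbitrary and $V_0\in\widetilde\cW_J$. Use the basis of Section \ref{sec:blow} for $Z_\#=Z_\infty$. The flow commutes with right multiplication by unitary matrices, so we may assume that $V_\infty=V_\#$.

\smallskip
\noindent\textbf{Step 1: The rescaled variable $x$ tends to zero.}
Let $\mathcal O$ be as in Lemma \ref{lem:conv}, and consider $V_0'\in\mathcal O\cap\widetilde\cW_J$. Shrink $\mathcal O$ so that it is bounded, $V'_\infty$ is close to $V_\#$, and $\|Z'_\infty-Z_\#\|_2\le d_q/2$. For all large $t$, uniformly in $V'_0$, the coordinates $(y'_t,x'_t,B')$ are then defined and $L'_t=(A'_{11})^{-1}A'_{12}$ is bounded. Set
\[
M'_t=e^tV'_t\begin{pmatrix}-L'_t\\ I\end{pmatrix}=\begin{pmatrix}0\\x'_t\\B'_2-B'_1L'_t\end{pmatrix}.
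\]
The columns of $M'_t$ lie in the range of $P'_t$. The matrix $Z'_\infty$ annihilates the third block of coordinates, and $Z_\#$ annihilates the second. Hence
\[
XM'_t=(XP'_t-Z'_\infty)M'_t+(Z'_\infty-Z_\#)\begin{pmatrix}0\\x'_t\\0\end{pmatrix}.
\]
Since $\|XM'_t\|=\|D_2x'_t\|$, the estimate \eqref{eq:unif} gives
\[
d_q\|x'_t\|\le Ce^{-\gamma t}\big(\|x'_t\|+1\big)+\tfrac12d_q\|x'_t\|.
\]
So, uniformly in $V'_0$ and for all large $t$,
\begin{equation}\label{eq:xdecay}
\|y'_t-y'_\infty\|+\|x'_t\|\le Ce^{-\gamma t},\qquad y'_\infty\in\cE .
\end{equation}

\noindent\textbf{Step 2: $J$ is admissible.}
There is nothing to prove if $\ell=0$. For the trajectory of $V_0$ itself, $L_t\to0$ and $x_t\to0$, so $M_t^*M_t\to B_2^*B_2$. On the other hand, \eqref{eq:S} gives $\sigma_\ell(M_t)\ge e^t\sigma_r(V_t)\ge\sigma_r(V_0)$. Therefore $B_2\in\F^{(n-q)\times\ell}$ has rank $\ell$, and $\ell\le n-q$.

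\smallskip
\noindent\textbf{Step 3: Local structure of $\widetilde\cW_J$.}
By Step 2 we may take $B_\#=B$. Lemma \ref{lem:lin} then allows us to apply Lemma \ref{lem:stable}, after decreasing $\gamma$. Let $\kappa$ be the resulting constant. Choose $T$ so large that $\eps_0=e^{-T}<\kappa$ and that \eqref{eq:xdecay} holds for $t\ge T$ with $Ce^{-\gamma T}\le\kappa$. Shrink $\mathcal O$ so that $\|B'-B_\#\|<\kappa$ and $\|y'_\infty-y_\#\|<\kappa$ on $\mathcal O\cap\widetilde\cW_J$.

Regard $\cN$ as a submanifold of $\cV$ through \eqref{eq:coord} with $\eps=\eps_0$. By property (ii), $\varphi_T$ maps $\mathcal O\cap\widetilde\cW_J$ into $\cN$. By property (i), every trajectory through $\cN$ converges to a point of $\pi^{-1}(\cC_J)$. Thus
\[
\mathcal O\cap\widetilde\cW_J=\mathcal O\cap\varphi_T^{-1}(\cN).
\]
It follows that $\widetilde\cW_J$ is an embedded analytic submanifold of codimension $n_+$, and that $V_0\mapsto V_\infty$ is an analytic submersion into $\pi^{-1}(\cC_J)$.

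\smallskip
\noindent\textbf{Step 4: Return to $\M_r$.}
The manifold $\widetilde\cW_J$ is a union of fibers of $\pi$. Hence every local analytic section $\varsigma$ of $\pi$ is transverse to it, and locally $\cW_J=\varsigma^{-1}(\widetilde\cW_J)$. So $\cW_J$ is an embedded analytic submanifold of the same codimension. Finally, $\pi:\pi^{-1}(\cC_J)\to\cC_J$ is an equivariant map between orbits, hence an analytic submersion. Therefore $V_0\mapsto Z_\infty$ is an analytic submersion. It is constant on the fibers of $\pi$, so it descends to an analytic submersion on $\cW_J$. \qed

\subsection{Volume expansion}
We now work under the assumptions of Theorem \ref{thm:prob}. By Lemma \ref{lem:polar}(1) and the coarea formula, $\pi$ sends Lebesgue measure on $\cV$ to a measure with a positive continuous density on $\M_r$. So the probability of a Borel set $\mathcal A\subset\cK$ is comparable, up to fixed constants, to the Lebesgue measure of $\pi^{-1}(\mathcal A)$.

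Let $\Jac_T(V_0)=\det\nabla\varphi_T(V_0)$. By unitary equivariance, it depends only on $Z_0$. The map $\varphi_T$ is injective and sends $\pi^{-1}(\cK)$ into the ball $\{\|V\|_2\le b\}$. The change of variables formula therefore gives
\begin{equation}\label{eq:markov}
\Prob(\log\Jac_T\ge M)\le Ce^{-M}\qquad\text{for all }T\ge0,\ M\in\R .
\end{equation}
Letting $X$ act by left multiplication, Liouville's formula reads
\begin{equation}\label{eq:liou}
\log\Jac_T=\int_0^T\Tr(X\cH_{V_t})\,\rd t-\beta nrT .
\end{equation}

\begin{lemma}[Expansion near the boundary]\label{lem:jac}
Let $\Theta_T=\tr(X-Z_T)-e^{-T}\tr(X-Z_0)$. Then
\begin{align}
\log\Jac_T&\ge\beta\,\Theta_T\tr(S_T^{-1})-\beta nrT,\label{eq:jac}\\
\Theta_T&\ge d_{s+1}+\dots+d_q-\ell\,\sigma_{s+1}(Z_T)-e^{-T}\tr X .\label{eq:theta}
\end{align}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:polar}(3) and \eqref{eq:S},
\[
\Tr(X\cH_{V_t})\ge\Tr(X\cH^0_{V_t})=\beta\tr(XP_t^\perp)\tr(S_t^{-1})\ge\beta e^{t-T}\tr(XP_t^\perp)\tr(S_T^{-1}).
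\]
The trace of \eqref{eq:S} shows that $\int_0^Te^{t-T}\tr(XP_t^\perp)\,\rd t=\Theta_T$. This proves \eqref{eq:jac}. Next apply the Ky Fan norm $\sigma_1+\dots+\sigma_s$ to \eqref{eq:S} with $t=0$. We obtain
\[
\tr Z_T\le e^{-T}\tr Z_0+d_1+\dots+d_s+\ell\,\sigma_{s+1}(Z_T),
\]
which is \eqref{eq:theta}.
\end{proof}

\begin{lemma}[Late visits]\label{lem:late}
Let $\delta_0=d_q/(2e^2r)$. There are $c_0,C>0$ such that for all $t\ge0$,
\[
\Prob\big(\exists\,T\ge t:\ \sigma_{s+1}(Z_T)\le\delta_0\big)\le C\exp(-c_0e^t).
\]
\end{lemma}

\begin{proof}
We may assume that $t$ is large. Suppose $\sigma_{s+1}(Z_T)\le\delta_0$, and put $k=\lfloor T\rfloor-1$. By \eqref{eq:S}, $\sigma_{s+1}(Z_k)\le e^2\delta_0$. So \eqref{eq:theta} gives $\Theta_k\ge d_q/4$.

Let $w$ be a unit eigenvector for the smallest eigenvalue of $S_T$. By \eqref{eq:S},
\[
\int_k^{k+1}w^*U_u^*XU_uw\,\rd u\le e^2\delta_0\le d_q/2 .
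\]
Since $X\succeq d_q(I-Q_0)$, some $u\in[k,k+1]$ satisfies $\|Q_0U_uw\|^2\ge1/2$. But $Q_0U_u=e^{-u}Q_0V_0S_u^{-1}$ by \eqref{eq:cons}. Hence $\sigma_r(S_u)\le\sqrt2\,be^{-u}$, and then $\sigma_r(S_k)\le\sqrt2\,be^{-k}$ by \eqref{eq:S}. Now \eqref{eq:jac} gives $\log\Jac_k\ge ce^k-\beta nrk$. It remains to sum \eqref{eq:markov} over the integers $k\ge t-2$.
\end{proof}

For the lower bounds, we pull a small ball back along the flow.

\begin{lemma}[Backward estimate]\label{lem:back}
If two solutions of \eqref{eq:lift} satisfy $\|V_T-V'_T\|\le\varrho\le1$, then $\|V_t-V'_t\|\le Ce^T\sqrt\varrho$ for $0\le t\le T$.
\end{lemma}

\begin{proof}
Let $\Delta=V-V'$. By \eqref{eq:cons}, $\|Q_0\Delta_t\|\le e^{T-t}\varrho$. By Lemma \ref{lem:polar}(2) and the bound $\|U-U'\|\le2\sqrt r$,
\[
\frac{\rd}{\rd t}\Big(e^{2t}\langle\Delta,X^\dagger\Delta\rangle\Big)=2e^{2t}\langle\Delta-Q_0\Delta,\,U-U'\rangle\ge-4\sqrt r\,e^{t+T}\varrho .
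\]
Integrating over $[t,T]$ gives $\langle\Delta_t,X^\dagger\Delta_t\rangle\le e^{2T}(\varrho^2/d_q+4\sqrt r\varrho)$. This controls $(I-Q_0)\Delta_t$.
\end{proof}

\begin{lemma}[Following a given trajectory]\label{lem:tube}
Let $\bar V_t$ be a solution with $\bar V_0$ in the interior of $\pi^{-1}(\cK)$. Then for all large $T$,
\[
\Prob\big(\|Z_T-\bar Z_T\|\le2e^{-10T}\big)\ge e^{-CT}/\Jac_T(\bar V_0).
\]
\end{lemma}

\begin{proof}
Fix a closed ball $\cB_0\subset\pi^{-1}(\cK)$ around $\bar V_0$. Let $\cB$ be the open ball of radius $e^{-10T}$ around $\bar V_T$. By Lemma \ref{lem:back}, any solution with $V_T\in\cB$ satisfies $\|V_t-\bar V_t\|\le Ce^{-4T}$ on $[0,T]$. For large $T$, it therefore starts in the interior of $\cB_0$. Hence $\varphi_T(\cB_0)\cap\cB$ is open in $\cB$. It is also closed in $\cB$ and nonempty, so it equals $\cB$.

We have $\sigma_r(\bar V_t)\ge ae^{-T}$ on $[0,T]$. Along the solutions just considered, Lemma \ref{lem:polar}(3) thus gives $\|\cH_{V_t}-\cH_{\bar V_t}\|\le Ce^{3T}e^{-4T}$. By \eqref{eq:liou}, $\Jac_T\le2\Jac_T(\bar V_0)$ on $\varphi_T^{-1}(\cB)$ for large $T$. This set therefore has Lebesgue measure at least $\operatorname{vol}(\cB)/(2\Jac_T(\bar V_0))$. The Lipschitz bound for $\pi$ completes the proof.
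\end{proof}

\subsection{Proof of Theorem \ref{thm:prob}}\label{sec:proofprob}
Let $\mu=\tr(X-Z_\#)$ in the case of \eqref{eq:p1}, and $\mu=d_{s+1}+\dots+d_q$ in the case of \eqref{eq:p2}. Note that $\|Z-Z_\#\|_2\le\delta$ implies $\sigma_{s+1}(Z)\le\delta$.

\smallskip
\noindent\textbf{Upper bounds.}
Define $T_\delta$ by $c_0e^{T_\delta}=\beta\ell\mu/\delta$. For $\delta\le\delta_0$, Lemma \ref{lem:late} shows that the times $t\ge T_\delta$ contribute at most $Ce^{-\beta\ell\mu/\delta}$.

Suppose that the event occurs at a time $t\le T_\delta$. Let $T$ be the largest integer multiple of $\delta^2$ not exceeding $t$. Since $\dot Z$ is uniformly bounded, the defining inequality holds at time $T$ with $\delta'=\delta+C\delta^2$ in place of $\delta$. Thus $\tr(S_T^{-1})\ge\ell/\delta'$ and $ae^{-T}\le\sigma_r(S_T)\le\delta'$. It follows that $\Theta_T\ge\mu-C\delta$. For \eqref{eq:p1} this comes from the definition of $\Theta_T$, and for \eqref{eq:p2} from \eqref{eq:theta}. By \eqref{eq:jac},
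\[
\log\Jac_T\ge\beta\ell\mu/\delta-C\log(1/\delta).
\]
There are $O(\delta^{-3})$ possible values of $T$. Summing \eqref{eq:markov} over them proves both upper bounds.

\smallskip
\noindent\textbf{Lower bounds.}
It suffices to treat \eqref{eq:p1}, since \eqref{eq:p2} then follows by choosing $Z_\#\in\cC_{\{1,\dots,s\}}$. Let $Z_\#\in\cC_J$, and take the solution \eqref{eq:ref} with $\max(a,d_1/2)<\tau<b$. Then $|\tau-d_i|\le\tau$ for all $i$, so $\|\bar Z_t-Z_\#\|_2=\tau e^{-t}$.

The projector $\bar P=U_\#U_\#^*$ commutes with $X$. Hence $X\cH_{\bar V_t}$ preserves the splitting $\Delta=\bar P\Delta+\bar P^\perp\Delta$. On the first summand it acts by
\[
U_\#M\mapsto U_\#\diag(D_1,0)\,\Omega,\qquad \Omega_{ij}=\frac{(M-M^*)_{ij}}{(\bar S_t)_{ii}+(\bar S_t)_{jj}} .
\]
Only the rows $i\le s$ of $\Omega$ enter, so this part is bounded uniformly in $t$. On the second summand it acts by $\Delta\mapsto X\Delta\bar S_t^{-1}$. Consequently $X\cH_{\bar V_t}$ has the eigenvalues
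\begin{equation}\label{eq:eigs}
d_je^t/\tau\quad(j\notin J),\qquad\text{each listed }\beta\ell\text{ times},
\end{equation}
and its remaining eigenvalues are bounded uniformly in $t$. By \eqref{eq:liou},
\[
\log\Jac_T(\bar V_0)\le\beta\ell\mu e^T/\tau+CT .
\]
Choose $T$ with $\tau e^{-T}=\delta-\delta^2$. For small $\delta$ we have $2e^{-10T}\le\delta^2$. Lemma \ref{lem:tube} then gives
\[
\log\Prob\big(\|Z_T-Z_\#\|_2\le\delta\big)\ge-\beta\ell\mu/\delta-C\log(1/\delta),
\]
as required. \qed

\section{Main result for the gradient descent}\label{sec:GD}

The parameterization suggests the \emph{square-root retraction}
\[
R_Z(\xi)=\big((Z+\xi)P(Z+\xi)\big)^{1/2}=\pi\big((Z+\xi)U\big),\qquad \xi\in T_Z\M_r .
\]
It costs one thin SVD of an $n\times r$ matrix. To see that it is a retraction, note first that $R_Z(0)=Z$. Differentiating its square shows that $\xi'=\nabla R_Z(0)[\xi]$ satisfies $Z\xi'+\xi'Z=Z\xi+\xi Z$. The map $\xi\mapsto Z\xi+\xi Z$ is injective on $T_Z\M_r$, so $\xi'=\xi$.

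\begin{theorem}[Gradient descent with constant step size]\label{thm:GD}
Let $\alpha\in(0,1)$, and consider the iteration
\begin{equation}\label{eq:GD}
Z_{k+1}=R_{Z_k}\big(-\alpha P_{T_{Z_k}}(Z_k-X)\big).
\end{equation}
\begin{enumerate}[label=(\arabic*)]
\item Theorem \ref{thm:dim} and Corollary \ref{cor:as} hold for \eqref{eq:GD}, with the same codimensions.
\item Under the assumptions of Theorem \ref{thm:prob}, each of the events $\{\exists\,k:\|Z_k-Z_\#\|_2\le\delta\}$ and $\{\exists\,k:\sigma_{s+1}(Z_k)\le\delta\}$ has probability
\[
\exp\Big(-\frac{\beta(r-s)(q-s)}{2\,|\log(1-\alpha)|}\log^2\tfrac1\delta+O\big(\log\tfrac1\delta\big)\Big).
\]
\end{enumerate}
\end{theorem}

Put $\omega=1-\alpha$. The iteration \eqref{eq:GD} is the image under $\pi$ of
\[
V_{k+1}=\varphi(V_k):=V_k+\alpha F(V_k)=\omega V_k+\alpha XU_k .
\]
In this section $\varphi_T$ is the $T$-th iterate of $\varphi$, and $\Jac_T=\det\nabla\varphi_T$.

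\begin{lemma}\label{lem:disc}
The map $\varphi$ is an analytic diffeomorphism from $\cV$ onto an open subset of $\cV$. Lemma \ref{lem:back} holds with $\omega^{-T}$ in place of $e^T$. For $V_+=\varphi(V)$, we have $\|V_+\|_2\le\max(\|V\|_2,d_1)$ and
\begin{align}
&Q_0V_+=\omega Q_0V,\qquad S_+\succeq\omega S+\alpha U^*XU,\label{eq:dS}\\
&f(Z_+)\le f(Z)-\tfrac\alpha2\|F(V)\|^2,\label{eq:descent}\\
&\det\nabla\varphi(V)=\det\big(\omega I+\alpha X^{1/2}\cH_VX^{1/2}\big)\ge\prod_{i=1}^n\prod_{j=1}^r\Big(\omega+\alpha\frac{\sigma_i(X^{1/2}P^\perp X^{1/2})}{\sigma_j(S)}\Big)^{\beta}.\label{eq:det}
\end{align}
\end{lemma}

\begin{proof}
The norm bound and the first part of \eqref{eq:dS} are immediate. Let $N=U^*V_+=\omega S+\alpha U^*XU\succ0$. Then $S_+^2\succeq V_+^*PV_+=N^2$, so $S_+\succeq N$ and $V_+\in\cV$.

For \eqref{eq:descent}, put $\widehat X=\omega Z+\alpha X\succeq0$ and $M=V_+U^*=\widehat XP$. Since $Z_+^2=\widehat XP\widehat X\preceq\widehat X^2$, we have $Z_+\preceq\widehat X$. Therefore
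\[
\langle\widehat X,Z_+\rangle\ge\|Z_+\|^2=\|M\|^2=\langle\widehat X,M\rangle .
\]
Also $(U^*Z_+U)^2\preceq U^*Z_+^2U=N^2$, so $U^*Z_+U\preceq N$ and $\langle Z,Z_+\rangle\le\tr(SN)=\langle Z,M\rangle$. As $\alpha X=\widehat X-\omega Z$, the two inequalities give $\langle X,Z_+\rangle\ge\langle X,M\rangle$. Using $\|Z_+\|=\|M\|$ and $V_+-XU=-\omega F$, we get
\[
f(Z_+)\le\tfrac12\|M-X\|^2=\tfrac12\omega^2\|F\|^2+\tfrac12\tr(X^2P^\perp).
\]
Comparison with \eqref{eq:split} proves \eqref{eq:descent}, because $1-\omega^2\ge\alpha$.

Next, $\nabla\varphi=\omega I+\alpha X\cH_V$, and $X\cH_V$ has the same eigenvalues as $X^{1/2}\cH_VX^{1/2}$. So \eqref{eq:det} follows from $\cH_V\succeq\cH^0_V$. In particular, $\varphi$ is a local diffeomorphism.

Finally, let $\Delta_k=V_k-V_k'$ with $\|\Delta_T\|\le\varrho$. Then $\|Q_0\Delta_k\|\le\omega^{k-T}\varrho$. Expanding the square and using Lemma \ref{lem:polar}(2) gives
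\[
\langle\Delta_{k+1},X^\dagger\Delta_{k+1}\rangle\ge\omega^2\langle\Delta_k,X^\dagger\Delta_k\rangle-4\sqrt r\,\alpha\,\omega^{k+1-T}\varrho .
\]
Divide by $\omega^{2k+2}$ and sum, using $\alpha\sum_{k<T}\omega^{-k-1}\le\omega^{-T}$. This yields $\langle\Delta_k,X^\dagger\Delta_k\rangle\le\omega^{-2T}(\varrho^2/d_q+4\sqrt r\varrho)$ for $k\le T$, which is the backward estimate. The case $\varrho=0$ shows that $\varphi$ is injective.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GD}]
(1) By \eqref{eq:descent}, $F(V_k)\to0$. As in Lemma \ref{lem:conv}, $E_k=f(Z_k)-f_\infty$ eventually satisfies
\[
E_k\le C\|F(V_k)\|^2\le(2C/\alpha)(E_k-E_{k+1}).
\]
So $E_k$ and $F(V_k)$ decay geometrically, locally uniformly on $\widetilde\cW_J$. Since $V_{k+1}-V_k=\alpha F(V_k)$ and $XP_k-Z_k=F(V_k)U_k^*$, Lemma \ref{lem:conv} holds with $\omega^k$ in place of $e^{-t}$.

Use the coordinates \eqref{eq:coord} with $\eps_k=\omega^k$. Then $B$ is constant, $A_{k+1}=A_k+\alpha G$, and $\Sch(A_{k+1})=\omega\eps_kx_{k+1}$. So the iteration has the discrete form \eqref{eq:sing}, with $g$ as in \eqref{eq:gh} and
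\[
h=\frac{\Sch(A+\alpha G)-\omega\Sch(A)}{\alpha\omega}.
\]
At $\eps=0$ we have $\Sch(A)=0$, so (H1) holds. The linearization is that of Lemma \ref{lem:lin}, except that $\Lambda_x$ is divided by $\omega$. Hence (H2) holds with the same $n_+$. Formula \eqref{eq:ref} gives an orbit of $\varphi$ when $e^{-t}$ is replaced by $\omega^k$. With this replacement, and with \eqref{eq:dS} in place of \eqref{eq:cons} and \eqref{eq:S}, the proof in Section \ref{sec:proofdim} applies word for word.

\smallskip
(2) Put $\lambda=|\log\omega|$. By Lemma \ref{lem:disc}, the bound \eqref{eq:markov} remains valid. Suppose that $\sigma_{s+1}(Z_T)\le\delta<\min(a,\alpha d_q/2)$. By \eqref{eq:dS}, we have $T\ge\lambda^{-1}\log(a/\delta)$ and $\sigma_{s+1}(U_{T-1}^*XU_{T-1})\le d_q/2$. So $\|Q_0U_{T-1}w\|^2\ge\|w\|^2/2$ for all $w$ in a subspace of dimension $\ell$ over $\F$. Since $Q_0U_{T-1}=\omega^{T-1}Q_0V_0S_{T-1}^{-1}$, the min-max principle gives $\sigma_{s+1}(S_{T-1})\le\sqrt2\,b\,\omega^{T-1}$. By \eqref{eq:dS} again,
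\[
\sigma_{s+1}(S_k)\le\sqrt2\,b\,\omega^k\qquad(0\le k<T).
\]

Fix $k_0$ with $\sqrt2\,b\,\omega^{k_0}\le\alpha d_q/2$. For $k_0\le k<T$ we have
\[
\sigma_{s+1}(X^{1/2}P_kX^{1/2})=\sigma_{s+1}(U_k^*XU_k)\le\sigma_{s+1}(S_{k+1})/\alpha\le d_q/2 .
\]
Weyl's inequality then gives $\sigma_m(X^{1/2}P_k^\perp X^{1/2})\ge d_q/2$. In \eqref{eq:det}, the $\ell m$ factors with $i\le m$ and $j>s$ are therefore at least $c\,\omega^{-k}$ before taking the power $\beta$. All other factors are at least $\omega$. Multiplying over $k$ gives
\[
\log\Jac_T\ge\tfrac12\beta\ell m\lambda T^2-CT .
\]
Summing \eqref{eq:markov} over the integers $T\ge\lambda^{-1}\log(a/\delta)$ proves the upper bound for the second event, and hence for the first.

For the lower bound, Lemma \ref{lem:tube} holds with $\omega^T$ in place of $e^{-T}$. The only change in its proof is the comparison of the Jacobians. It now follows from the identity in \eqref{eq:det}, since $\log\det$ is Lipschitz on self-adjoint operators bounded below by $\omega I$. Take the discrete orbit \eqref{eq:ref} with $\tau$ as in Section \ref{sec:proofprob}. The eigenvalues \eqref{eq:eigs} become $d_j\omega^{-k}/\tau$, so
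\[
\log\Jac_T(\bar V_0)\le\tfrac12\beta\ell m\lambda T^2+CT .
\]
Choose the smallest $T$ with $\tau\omega^T\le\delta/2$, so that $T=\lambda^{-1}\log(1/\delta)+O(1)$. This gives the lower bound for the first event, and hence for the second.
\end{proof}

\section{Discussion}\label{sec:disc}

The codimension \eqref{eq:codim} separates two kinds of instability. The term $\beta\nu(J)$ counts ordinary saddle directions, along which a retained eigenvector turns toward one with a larger eigenvalue. The term $\beta(r-s)(q-s)$ counts singular directions, whose expansion rates grow like $e^t$. Only the singular directions enter the leading terms in Theorems \ref{thm:prob} and \ref{thm:GD}. They are the reason why the probability of approaching a spurious point decays faster than every power of $\delta$.

Three questions remain. First, Theorem \ref{thm:GD} concerns the square-root retraction. We do not prove it for the metric projection used in \cite{HLZ}, for which the exact identity $Q_0V_+=\omega Q_0V$ is not available. The results on the flow do not involve any retraction. Second, we have not determined the polynomial prefactors in the probabilities. Third, our proofs use the positivity of $S$ and the least squares form of $f$. Exact codimensions for rectangular matrices, or for losses such as matrix completion, would need further ideas.

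\appendix
\section{Proof of Lemma \ref{lem:stable}}\label{sec:app}

Choose linear coordinates that diagonalize $\Lambda_y$ and $\Lambda_x$, and use the maximum norm. Let $E^0=\ker\Lambda_y$, and let $E^-$ be the sum of the eigenspaces of $\Lambda_y$ with negative eigenvalues. Take $\gamma\in(0,1)$ so small that every negative eigenvalue $\lambda$ satisfies $\lambda<-\gamma$ in continuous time, or $1+\alpha\lambda<(1-\alpha)^\gamma$ in discrete time. Note that $1+\alpha\lambda>0$ by (H2). We work in the Banach space of continuous functions, or of sequences, with finite norm $\|w\|_\gamma=\sup_t\rho_t^{-\gamma}|w_t|$. All constants below are independent of $\eps_0$.

\smallskip
\noindent\textbf{Step 1: Scalar linear equations.}
Let $\|p\|_\gamma<\infty$, and consider $\partial z=\lambda z+p$ for an eigenvalue $\lambda$ of $\Lambda_y$. If $\lambda<0$, variation of constants gives $\|z\|_\gamma\le C(|z_0|+\|p\|_\gamma)$ for every solution. If $\lambda\ge0$, exactly one solution tends to zero, namely
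\[
z_t=-\int_t^\infty e^{\lambda(t-u)}p_u\,\rd u\qquad\text{or}\qquad z_t=-\alpha\sum_{u\ge t}(1+\alpha\lambda)^{t-u-1}p_u .
\]
It satisfies $\|z\|_\gamma\le C\|p\|_\gamma$.

Now consider $\eps_t\,\partial x=\lambda x+p$ with $\lambda>0$. The homogeneous solution $\chi_t$ with $\chi_0=1$ increases to infinity. The unique bounded solution is
\[
x_t=\frac{\chi_t}{\lambda}\int_t^\infty p_u\,\rd(\chi_u^{-1})\qquad\text{or}\qquad x_t=\frac{\chi_t}{\lambda}\sum_{u\ge t}p_u\big(\chi_{u+1}^{-1}-\chi_u^{-1}\big).
\]
In both cases $-\lambda x_t$ is a weighted average of the values $p_u$ with $u\ge t$. Hence $\|x\|_\gamma\le\|p\|_\gamma/\lambda$, for every $\eps_0>0$.

Combining the coordinates, consider the linear system
\[
\partial z=\Lambda_yz+p^y,\qquad \eps_t\,\partial x=\Lambda_xx+p^x .
\]
For each $\eta\in E^-$, it has exactly one solution $w=(z,x)$ of finite norm for which $z_0$ has $E^-$-component $\eta$. We write it as $w=\mathcal L\eta+\mathcal Gp$. The linear maps $\mathcal L$ and $\mathcal G$ have norms at most $C$, and $(\mathcal L\eta)_0=(\eta,0)$.

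\smallskip
\noindent\textbf{Step 2: The fixed point.}
Near $y_\#$, write $\cE$ as an analytic graph $\psi(\zeta)=y_\#+\zeta+O(|\zeta|^2)$ over $\zeta\in E^0$. For $w=(z,x)$, put
\[
\cR(w,\zeta,B,\eps)=(g,h)\big(\psi(\zeta)+z,x,B,\eps\big)-(\Lambda_yz,\Lambda_xx),
\]
and extend $\cR$ holomorphically to small complex arguments. By (H1), both $\cR$ and $\nabla_\zeta\cR$ vanish when $w=0$ and $\eps=0$. By (H2), $\nabla_w\cR$ vanishes at $(0,0,B_\#,0)$. So if $|w|,|\zeta|,|B-B_\#|,|\eps|\le\varrho$ with $\varrho$ small, then
\begin{equation}\label{eq:R}
|\nabla_w\cR|\le C\varrho,\qquad |\cR|+|\nabla_\zeta\cR|\le C(|w|+|\eps|).
\end{equation}

By Step 1, the solutions of \eqref{eq:sing} of the form $(y,x)=(\psi(\zeta),0)+w$ with $\|w\|_\gamma\le\varrho$ correspond exactly to the solutions in this ball of
\begin{equation}\label{eq:fix}
w=\mathcal L\eta+\mathcal G\big[t\mapsto\cR(w_t,\zeta,B,\eps_t)\big],\qquad \eta\in E^- .
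\end{equation}
The function $t\mapsto\eps_t$ has norm $\eps_0$. First choose $\varrho$ small, and then choose $\kappa_1$ much smaller than $\varrho$. Suppose that $|\zeta|$, $|\eta|$, $|B-B_\#|$ and $\eps_0$ are all less than $\kappa_1$. By \eqref{eq:R}, the right side of \eqref{eq:fix} then maps the ball $\|w\|_\gamma\le\varrho$ into itself and is a $\frac12$-contraction.

For each $t$, the Picard iterates starting from $0$ are holomorphic in $(\zeta,\eta,B)$ and real for real parameters. They converge uniformly. So the value $w_0$ of the fixed point is real-analytic in $(\zeta,\eta,B)$.

\smallskip
\noindent\textbf{Step 3: The manifold.}
Let $\cN$ be the set of initial points $(y_0,x_0,B)$ obtained in Step 2 from real parameters. For two fixed points with the same $B$, the estimates \eqref{eq:R} give
\[
\|w-w'\|_\gamma\le C|\eta-\eta'|+C\varrho|\zeta-\zeta'| .
\]
Inserting this into \eqref{eq:fix}, we see that $w-\mathcal L\eta$ has Lipschitz constant at most $C\varrho$ in $(\zeta,\eta)$. Hence the $(E^0\oplus E^-)$-component of $y_0-y_\#$ equals $\zeta+\eta$ plus a map with Lipschitz constant at most $C\varrho$. We may assume that $C\varrho<1$. The map sending $(\zeta,\eta,B)$ to this component together with $B$ is then an analytic diffeomorphism onto an open set.

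It follows that $\cN$ is the graph of an analytic function over this open set. Its codimension is the number of remaining coordinates, which is $n_+$. The parameters $(\zeta,\eta,B)$ are analytic coordinates on $\cN$, and $y_\infty=\psi(\zeta)$. This proves (i).

Finally, take $\kappa$ much smaller than $\kappa_1$. A solution as in (ii) has $y_\infty=\psi(\zeta)$ for some small $\zeta$. It gives a solution of \eqref{eq:fix} with $\|w\|_\gamma\le\varrho$ and with parameters in the range of Step 2. By uniqueness of the fixed point, it starts on $\cN$. This proves (ii). \qed

\end{document}
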